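# Interaction tests after sample splitting under covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a prespecified covariate, the usual treatment-covariate interaction test is conservative under stratified randomization. Under simple randomization, the test remains valid for a data-driven covariate if the covariate is selected on one random part of the trial and tested on the rest. We show that these two guarantees cannot be combined. We consider binary covariates, finitely many strata, independent random splitting, and designs whose root-$n$ scaled imbalances converge in distribution. The usual holdout test keeps its asymptotic level for all regular selection rules if and only if the design is asymptotically unstratified. In a multicenter model with stratified blocks and no treatment effect, selecting the centers that look best drives the limiting type I error to one as the number of centers grows. We then prove a sharp lower bound for every test based only on the unordered holdout outcomes, treatments and selected covariate. With $J$ equally likely, strongly balanced strata and holdout fraction $\lambda$, validity for all regular rules forces a detection boundary of about $0.80\sqrt{(1-\lambda)J}$ standard errors, as $n\to\infty$ and then $J\to\infty$. In contrast, the stratified-adjusted test of Zhang and Ma remains asymptotically exact with its ordinary critical value, provided that cell probabilities and variances do not degenerate.

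## 1. Introduction

Subgroups that respond differently to a treatment are often suggested by the trial itself. A standard protection against the resulting selection bias is to choose the subgroup on a training sample and test it on a holdout sample (Cox, 1975; Freidlin and Simon, 2005; Athey and Imbens, 2016). The attraction of this approach is that the holdout test needs no knowledge of how the choice was made.

The theory of split-sample subgroup inference is well developed for unstratified experiments. Chernozhukov et al. (2025) formulate their method for independent observations. In their application, they allow for design dependence by conditioning on the assignments, subject to a separate centering condition. Imai and Li (2025) work under complete randomization. Fava (2025) and He and Yan (2026) study the dependence created by reusing observations across several splits.

Many trials, however, use stratified blocks (Zelen, 1974), stratified biased coins (Efron, 1971) or minimization (Pocock and Simon, 1975). Ignoring stratified randomization makes the two-sample $t$-test conservative (Shao et al., 2010; Bugni et al., 2018). Zhang and Ma (2023) proved the same for the interaction test of any fixed categorical covariate, whether or not it was used for stratification. They also constructed two asymptotically exact tests, called the modified and stratified-adjusted tests. Along the way, they found that the design can correlate the estimates from disjoint subgroups. Our starting point is that the training and holdout samples are themselves two such subgroups.

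Dependence between folds has been noticed in other problems. Parker et al. (2007) showed that negatively correlated class proportions bias cross-validated classification performance. Neufeld et al. (2024) showed that data thinning with a misspecified variance produces correlated folds. For covariate-adjusted estimation of the average treatment effect, Rafi (2023) and Lu et al. (2025) construct folds that respect the design. To our knowledge, earlier work has not determined which designs permit a split-sample interaction test, or how much power validity costs under the other designs.

We answer both questions, and so mark the limit of the conservativeness results of Zhang and Ma (2023). First, we give a multicenter example in which an ordinary selection rule makes the usual test reject a true null hypothesis, report the wrong sign, or miss a real interaction. Second, among designs whose scaled imbalances have a limit law, we characterize those under which the usual holdout test is valid for all regular rules. Every design that asymptotically balances a nontrivial margin fails, and a choice between two covariates is enough to show this. Third, for equally likely strata with a common degree of balance, we obtain the detection boundary of tests that pool the strata, with its exact leading constant as the number of strata grows. The stratified-adjusted test is not subject to this boundary.

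Section 2 sets up the framework. Section 3 presents the example, and Section 4 contains the characterization and the lower bound. Section 5 gives numerical values, Section 6 treats splitting within stratum-by-treatment cells, and Section 7 concludes. Proofs are in the appendices.

## 2. Framework and notation

Let $W_i=(Y_i(1),Y_i(0),Z_i)$, $i=1,\dots,n$, be independent copies of $W=(Y(1),Y(0),Z)$, where $Z$ collects the baseline covariates and $E\{Y(a)^2\}<\infty$. Unit $i$ receives treatment $A_i\in\{0,1\}$ and has outcome $Y_i=Y_i(A_i)$. Its stratum is $S_i=S(Z_i)\in\{1,\dots,J\}$, where $J\ge2$ and $p(s)=\operatorname{pr}(S=s)>0$. The number $J$ is fixed as $n\to\infty$. The target treatment proportion is $\pi\in(0,1)$, and we put $\pi_1=\pi$ and $\pi_0=1-\pi$.

A superscript $(n)$ collects a variable over all units. The *design* is the conditional law of $A^{(n)}$ given $S^{(n)}$. It is held fixed when we vary the law of $W$ given $S$. The letters $N,N',N_1,\dots$ denote independent standard normal variables. We write $z$ for their $1-\alpha/2$ quantile and $c_0=E|N|\approx0.798$.

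Let $n(s)$ be the size of stratum $s$ and let $D_n(s)=\sum_i(A_i-\pi)I(S_i=s)$. Define

$$
U_n(s)=\frac{D_n(s)}{\sqrt{n\pi(1-\pi)p(s)}},\qquad G_n(s)=\frac{n(s)-np(s)}{\sqrt{np(s)}},\qquad \xi_n=(U_n,G_n)\in\mathbb R^{2J}.
$$

**Assumption 1.** $W^{(n)}$ and $A^{(n)}$ are conditionally independent given $S^{(n)}$.

**Assumption 2.** $\xi_n$ converges in distribution to some $\xi=(U,G)$.

**Assumption 3.** Assumption 2 holds with $U\sim N(0,(1-\kappa)I_J)$ independent of $G$, for some $\kappa\in[0,1]$.

**Assumption 4.** $D_n(s)=o_P(n)$ for every $s$.

Assumption 2 allows non-normal limits and dependence between strata. Assumption 3 follows from the balance condition of Bugni et al. (2018) and Zhang and Ma (2023) when their parameter $q(s)$ equals $(1-\kappa)\pi(1-\pi)$ in every stratum. Simple randomization has $\kappa=0$. Stratified blocks and the stratified version of Efron's coin have $\kappa=1$, which is called strong balance.

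Except in Section 6, the sample is split by independent Bernoulli$(\lambda)$ variables $H_i$, where $0<\lambda<1$. These are independent of the trial. Units with $H_i=1$ form the holdout sample, and the others form the training sample.

A *selection rule* receives the training records $(Y_i,A_i,Z_i)$ in random order and returns a binary covariate $X=X(Z)$. It may depend on $n$ and use independent randomization. For each possible output, viewed as a fixed function, let

$$
p_x=\operatorname{pr}(X=x),\qquad \mu_{ax}=E\{Y(a)\mid X=x\},\qquad \sigma^2_{ax}=\operatorname{var}\{Y(a)\mid X=x\}.
$$

Its interaction effect is $\delta_X=\mu_{11}-\mu_{01}-\mu_{10}+\mu_{00}$. A rule is *regular* if all $p_x$ and $\sigma^2_{ax}$ are bounded away from zero, uniformly over $n$ and the possible outputs. We consider the null hypothesis

$$
H_0:\ E\{Y(1)-Y(0)\mid Z\}\text{ is constant},
$$

under which $\delta_X=0$ whichever covariate is selected.

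Let $n_{ax}$, $\bar Y_{ax}$ and $\hat\sigma^2_{ax}$ be the count, outcome mean and outcome variance of the holdout units with $A_i=a$ and $X_i=x$. The usual interaction term $t$-test rejects when $|T_n|>z$, where

$$
T_n=\frac{\bar Y_{11}-\bar Y_{01}-\bar Y_{10}+\bar Y_{00}}{(\sum_{a,x}\hat\sigma^2_{ax}/n_{ax})^{1/2}}.
$$

Let $n_x=n_{1x}+n_{0x}$, and let $w_x(s)$ be the fraction of these $n_x$ units that lie in stratum $s$. Let $\hat\mu_{ax}(s)$ be the holdout mean in cell $(a,x,s)$, and put $d_{ax}(s)=\hat\mu_{ax}(s)-\bar Y_{ax}$. The stratified-adjusted statistic of Zhang and Ma (2023), computed on the holdout sample, is $T_n^{\rm strat}=(\hat\tau_1-\hat\tau_0)/(\hat v_1+\hat v_0)^{1/2}$, where

$$
\hat\tau_x=\sum_s w_x(s)\{\hat\mu_{1x}(s)-\hat\mu_{0x}(s)\},
$$

$$
n_x\hat v_x=\sum_a\frac1{\pi_a}\Big\{\hat\sigma^2_{ax}-\sum_sw_x(s)d_{ax}(s)^2\Big\}+\sum_sw_x(s)\{d_{1x}(s)-d_{0x}(s)\}^2 .
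$$

Terms with $w_x(s)=0$ are omitted, and an undefined statistic is set to zero.

Finally, define $\xi_n^t=(U_n^t,G_n^t)$ and $\xi_n^h=(U_n^h,G_n^h)$ from the training and holdout samples, replacing $n$ by $n(1-\lambda)$ and $n\lambda$ in the centering and scaling. Under Assumption 2, Lemma 2 shows that they converge jointly to

$$
\xi^t=\sqrt{1-\lambda}\,\xi-\sqrt\lambda\,V,\qquad \xi^h=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,V, \tag{1}
$$

where $V\sim N(0,I_{2J})$ is independent of $\xi$. This has the form of the Gaussian split of Rasines and Young (2023), with noise calibrated to simple randomization. Under Assumption 3,

$$
\operatorname{var}U^t(s)=1-\kappa(1-\lambda),\quad \operatorname{var}U^h(s)=1-\kappa\lambda,\quad \operatorname{cov}\{U^t(s),U^h(s)\}=-\kappa\sqrt{\lambda(1-\lambda)}. \tag{2}
$$

Thus balance reduces the holdout imbalance, but also makes it predictable from the training sample.

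## 3. Interaction tests for selected stratification covariates

### 3.1. Interaction term t-test

Consider a trial with $\pi=1/2$ and an even number $C$ of centers. A patient's center $Q$ is uniform on $\{1,\dots,C\}$, a risk factor $B$ is uniform on $\{-1,1\}$, and $\epsilon$ is standard normal. These three variables are independent. Randomization is stratified by $S=(Q,B)$, and

$$
Y(a)=RB+\sqrt{1-R^2}\,\epsilon+(2a-1)\theta_Q\sqrt{C/n},\qquad 0<R<1. \tag{3}
$$

The center effects $\theta_1,\dots,\theta_C$ are drawn independently from $N(0,\omega^2)$ before the trial, and probabilities are averaged over this draw. If $\omega=0$, the treatment has no effect on any patient.

The *ranking rule* sets $X=1$ in the $C/2$ centers with the largest training difference in means. Let $L_k$ be the sum of the $\lfloor k/2\rfloor$ largest of $N_1,\dots,N_k$ minus the sum of the $\lfloor k/2\rfloor$ smallest, divided by $\sqrt k$.

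**Theorem 1.** *Consider model (3) and the ranking rule under Assumptions 1 and 3. With $\Delta=\omega^2-\kappa R^2$,*

$$
T_n\overset d\to\frac{\Delta\sqrt{\lambda(1-\lambda)}\,L_C+\sqrt{1+\Delta}\,N}{\sqrt{1+(1-\lambda)\Delta}}. \tag{4}
$$

*If $\kappa>0$, the following statements hold as $n\to\infty$ and then $C\to\infty$.*

*(a) If $\omega=0$, the type I error tends to one.*

*(b) If $0<\omega^2<\kappa R^2$, then $\operatorname{pr}(T_n<-z,\ \delta_X>0)\to1$.*

*(c) If $\omega^2=\kappa R^2$, the power tends to $\alpha$.*

In case (a), every prespecified set of $C/2$ centers gives a strictly conservative test, with limiting variance $1-\kappa\lambda R^2$. The failure comes from selection. A center looks good in training partly because its treated training patients had better prognoses than its training controls. Balance then forces the opposite imbalance in its holdout patients.

**Remark 1.** The modified test of Zhang and Ma (2023) has the same numerator and an asymptotically smaller denominator in this example, so (a) applies to it as well. Repeating the split does not help. Each split's two-sided $p$-value tends to zero in (a), and hence so does twice the median over any fixed number of splits.

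### 3.2. Stratified-adjusted interaction test

**Theorem 2.** *In the setting of Theorem 1, $T_n^{\rm strat}\overset d\to N(0,1)$ if $\omega=0$. If $\omega>0$, then $\operatorname{pr}(T_n^{\rm strat}>z)\to1$ as $n\to\infty$ and then $C\to\infty$.*

In cases (b) and (c), the ranking rule has therefore found an effect modifier that the holdout sample is able to confirm.

## 4. Interaction tests for selected additional covariates

### 4.1. Interaction term t-test

We now allow $X$ to depend on covariates that were not used for randomization. Let $e=(\sqrt{p(s)})_{s\le J}$, let $\mathcal L=e^\perp\subset\mathbb R^J$, and let $U_\perp$ be the projection of $U$ on $\mathcal L$. The scalar $e^{\rm T}U$ is the overall imbalance, and $U_\perp$ describes how imbalance varies between strata.

We call a design *asymptotically unstratified* if $U_\perp$ is standard normal on $\mathcal L$ and independent of $(e^{\rm T}U,G)$. Simple and complete randomization have this property.

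Our negative results need only one null distribution. For $0<R<1$, let $P_R$ be the following law. The covariates are $Z=(S,B,F)$, with independent components, $B$ uniform on $\{-1,1\}$ and $F$ uniform on $(0,1)$. The outcomes satisfy

$$
Y(1)=Y(0)=Y\in\{-1,1\},\qquad E(Y\mid Z)=RB .
$$

Under $P_R$, the treatment has no effect and the strata are not prognostic.

**Theorem 3.** *Fix the stratum probabilities, a design satisfying Assumptions 1 and 2, and $\alpha,\lambda,R\in(0,1)$. The following statements are equivalent.*

*(i) For every distribution satisfying $H_0$ and every regular rule, $\limsup_n\operatorname{pr}(|T_n|>z)\le\alpha$.*

*(ii) The same inequality holds under $P_R$ for every regular rule that chooses between two fixed covariates.*

*(iii) The design is asymptotically unstratified.*

*When these statements hold, $T_n\overset d\to N(0,1)$ for every distribution and rule in (i).*

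**Remark 2.** Under the balance condition of Zhang and Ma (2023), statement (iii) holds only if $q(s)=\pi(1-\pi)$ for all $s$. Thus every design in their class that makes some prespecified interaction test strictly conservative makes some split-sample test invalid.

**Remark 3.** Suppose that $D_n(s)=O_P(\sqrt n)$ for all $s$, and that $\sum_{s\in M}D_n(s)=o_P(\sqrt n)$ for a nonempty proper set $M$ of strata. Along a subsequence, Assumption 2 holds with $\sum_{s\in M}\sqrt{p(s)}\,U(s)=0$. Under (iii) this sum would have a density, so (ii) fails. This covers Pocock–Simon minimization under the conditions of Hu and Zhang (2020), who establish both orders of magnitude.

Theorem 3 is related to the characterization of the normal law by independence under rotation (Kac, 1939). Its hypothesis, however, is only an inequality for the size of one test at one level. The proof turns this inequality into concavity of a positive density ratio along certain lines, which forces the ratio to be constant on them.

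### 4.2. A lower bound for pooled tests

One might try to repair the usual test with a different statistic or critical value. A *pooled test* is any possibly randomized function of the unordered holdout triples $(X_i,A_i,Y_i)$. It may depend on $n$, $J$, $\lambda$ and the design. Examples include one- and two-sided tests of the product term in a linear or logistic regression of $Y$ on $A$, $X$ and $AX$, with any calibration that resamples these triples.

To measure power, we use the most favorable kind of selection. In *scenario $\mathcal A(h)$*, the covariates are as under $P_R$, the outcomes take values in $\{-1,1\}$, and

$$
E\{Y(a)\mid Z\}=\frac{(a-\pi)\,hB}{\sqrt{n\lambda\pi(1-\pi)}}.
$$

The rule always returns the true effect modifier $X=I(B=1)$. Then $T_n\overset d\to N(h,1)$, so $h$ is the interaction measured in holdout standard errors. Define

$$
\Gamma=\frac{\kappa\sqrt{\lambda(1-\lambda)}}{\sqrt{1-\kappa(1-\lambda)}},\qquad h_J=c_0\Gamma\sqrt J .
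$$

Under strong balance, $h_J=c_0\sqrt{(1-\lambda)J}$.

**Theorem 4.** *Fix $\pi$, $\lambda$ and $\kappa\in(0,1]$. For each $J$, let $p(s)=1/J$ and let the design satisfy Assumptions 1 and 3.*

*(a) Let $0<R_0<R<1$. There are numbers $\varepsilon_J\to0$ with the following property. Suppose that a pooled test $\phi_n$ satisfies $\limsup_nE\phi_n\le\alpha$ under $P_R$ for every regular rule. Then, in scenario $\mathcal A(h)$,*

$$
\limsup_{n\to\infty}E\phi_n\le\alpha+\varepsilon_J\qquad\text{for every }0\le h\le R_0h_J .
$$

*(b) For every $\varepsilon>0$,*

$$
\lim_{J\to\infty}\ \sup\ \limsup_{n\to\infty}\ \operatorname{pr}\{|T_n|>(1+\varepsilon)h_J\}=0,
$$

*where the supremum is over all distributions satisfying $H_0$ and all regular rules. In scenario $\mathcal A(h)$ with $h\ge(1+2\varepsilon)h_J$, the limiting power of this test tends to one as $J\to\infty$.*

Because $R_0$ can be arbitrarily close to one, $h_J$ is the exact first-order detection boundary for pooled tests that are valid under $H_0$ for all regular rules. Under simple randomization, a bounded $h$ suffices for any fixed power below one. In this local sense, stratifying the randomization multiplies the sample size that a pooled test needs by a factor of order $J$.

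### 4.3. Stratified-adjusted interaction test

**Theorem 5.** *Let Assumptions 1 and 4 hold. Allow the rule to use $(S^{(n)},A^{(n)},H^{(n)})$ in addition to the training records. Suppose that, for some $\eta>0$, every possible output satisfies*

$$
p_x\ge\eta,\qquad \operatorname{pr}(S=s,X=x)\in\{0\}\cup[\eta,1],\qquad E[\operatorname{var}\{Y(a)\mid S,X\}\mid X=x]\ge\eta
$$

*for all $a,x,s$. Then $T_n^{\rm strat}\overset d\to N(0,1)$ under $H_0$. In scenario $\mathcal A(h)$, $T_n^{\rm strat}\overset d\to N(h,1)$.*

For a prespecified covariate, Zhang and Ma (2023) recommend this test because it improves power. After selection, it also restores validity. Against $\mathcal A(h_J/2)$ with large $J$, its limiting power is close to one, whereas that of every valid pooled test is at most $\alpha+\varepsilon_J$.

## 5. Numerical illustration

Table 1 concerns model (3) with no treatment effect, strong balance, $\lambda=1/2$ and $\alpha=5\%$. The entries for the ranking rule come from (4), with $L_C$ replaced by its large-$C$ approximation $N(c_0\sqrt C,1-c_0^2)$. They approximate limiting probabilities and are not simulation results.

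**Table 1.** Limiting type I error, in percent.

| $R^2$ | Usual test, prespecified $X$ | Usual test, ranking, $C=50$ | Usual test, ranking, $C=100$ | Usual test, ranking, $C=200$ | Stratified-adjusted test |
|---|---|---|---|---|---|
| 0.25 | 3.6 | 10 | 17 | 31 | 5 |
| 0.50 | 2.4 | 35 | 66 | 94 | 5 |
| 0.75 | 1.3 | 85 | >99 | >99 | 5 |

The rows in which the prespecified test is most conservative are those in which selection does the most damage.

## 6. Extension to cell-wise splitting

A natural alternative is to hold out a simple random sample of $\lfloor\lambda n_a(s)\rfloor$ of the $n_a(s)$ units in each treatment-by-stratum cell. We call this *cell-wise splitting*. It repairs the usual test under strong balance, but can invalidate it under other designs.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and use cell-wise splitting.*

*(a) If $U_\perp=0$, then $\limsup_n\operatorname{pr}(|T_n|>z)\le\alpha$ under $H_0$ for every regular rule.*

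*(b) If $\operatorname{pr}(\sqrt\lambda\,|U_\perp|>1)>0$, then under $P_R$ some regular rule choosing between two fixed covariates has limiting rejection probability greater than $\alpha$.*

*(c) Consider model (3) with $\omega=0$ and the ranking rule, and let Assumption 3 hold with $\kappa<1$. Then $\operatorname{pr}(T_n>z)\to1$ as $n\to\infty$ and then $C\to\infty$.*

*Theorem 5 remains true under cell-wise splitting.*

In Theorem 1(a), the bias opposes the training estimate, so a one-sided test in the direction of that estimate loses power but does not over-reject. In Theorem 6(c), the bias has the same sign as the training estimate, and the holdout sample falsely confirms the subgroup. If $U_\perp$ is centered normal but is neither zero nor standard, the usual test fails under both splitting schemes.

## 7. Discussion

The conservativeness of the usual interaction test is an average over treatment imbalances. A split-sample analysis needs validity given the training sample, and under a balancing design the training sample carries information about those imbalances. Theorem 3 shows that, with independent random splitting, every asymptotically stratified design suffers from this conflict. Theorem 4 gives its cost for tests that pool the strata. We therefore recommend the stratified-adjusted test for the holdout analysis. Under strong balance, cell-wise splitting is also safe, although it can be conservative.

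All our limits let $n$ grow before $J$, so they do not describe matched pairs or other designs with very small strata. The lower bound concerns pooled tests that must be valid without knowledge of the rule. It does not apply to a test calibrated to one particular rule, or to one that adjusts for further covariates. Splitting by enrollment period is also outside our analysis.

## Appendix A. Proof of the main results

The lemmas used here are proved in Appendix B.

Let $\mathcal G_n$ be generated by $(S^{(n)},A^{(n)},H^{(n)})$, the training records and the rule's randomization. By Assumption 1, under either splitting scheme, the holdout $W_i$ are independent given $\mathcal G_n$, and $W_i$ has the law of $W$ given $S=S_i$.

Write $\zeta_a(s)=\{n_a(s)-n\pi_ap(s)\}/\sqrt{n\pi_ap(s)}$, with analogous definitions of $\zeta_a^t$ and $\zeta_a^h$. Then

$$
U_n=\sqrt{1-\pi}\,\zeta_1-\sqrt\pi\,\zeta_0,\qquad G_n=\sqrt\pi\,\zeta_1+\sqrt{1-\pi}\,\zeta_0, \tag{5}
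$$

which is an orthogonal transformation.

For a fixed covariate $X$, define

$$
\psi_a=\frac{(2X-1)\{Y(a)-\mu_{aX}\}}{p_X},\qquad \sigma_X^2=\sum_a\frac{E\psi_a^2}{\pi_a},\qquad b_X(s)=\frac{\sqrt{p(s)}\,E(\psi_0\mid S=s)}{\sigma_X\sqrt{\pi(1-\pi)}} .
$$

Under $H_0$, we have $E(\psi_1\mid Z)=E(\psi_0\mid Z)$. Jensen's inequality then gives $|b_X|\le1$, and $E\psi_0=0$ gives $b_X\in\mathcal L$.

Under $P_R$ we use the following covariates. For $g\in[-1,1]^J$ with $\sum_sp(s)g(s)=0$, let $\chi=B$ if $F\le\{1+g(S)\}/2$ and $\chi=-B$ otherwise. Put $X_g=I(\chi=1)$. Then

$$
E(\chi\mid S)=E(Y\mid S)=0,\qquad E(\chi Y\mid S)=Rg(S). \tag{6}
$$

Hence $(\chi,Y)$ is uniform on $\{-1,1\}^2$, so $p_x=1/2$, $\sigma^2_{ax}=1$ and $\psi_a=2\chi Y$. Every rule with outputs in this family is regular, and

$$
b_{X_g}(s)=R\sqrt{p(s)}\,g(s). \tag{7}
$$

These vectors fill a neighborhood of the origin in $\mathcal L$.

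### A.1. Proof of Theorem 1

Let $T^t_c$ be the training difference in means in center $c$, multiplied by $\{n(1-\lambda)/(4C)\}^{1/2}$. Define $T_c^h$ in the same way, with $\lambda$ in place of $1-\lambda$.

Within each center, arm and sample, the sums of $B_i$ and $\epsilon_i$ are $O_P(\sqrt n)$, and the count is asymptotic to its nominal value. We may therefore replace the counts in the denominators by their nominal values. By Lemma 2, the joint limit of these statistics is

$$
\begin{aligned}
\tilde T_c^t&=\sqrt{1-\lambda}\,\theta_c+R\,\frac{U^t(c,1)-U^t(c,-1)}{\sqrt2}+\sqrt{1-R^2}\,N_c^t,\\
\tilde T_c^h&=\sqrt{\lambda}\,\theta_c+R\,\frac{U^h(c,1)-U^h(c,-1)}{\sqrt2}+\sqrt{1-R^2}\,N_c^h .
\end{aligned} \tag{8}
$$

Here $N_c^t$ and $N_c^h$ are independent standard normal variables arising from the errors $\epsilon_i$. By (2), the pairs $(\tilde T_c^t,\tilde T_c^h)$ are independent and centered normal. Their variances are $1+(1-\lambda)\Delta$ and $1+\lambda\Delta$, and their covariance is $\Delta\sqrt{\lambda(1-\lambda)}$.

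Represent a set of $C/2$ centers by signs $x_c\in\{-1,1\}$. For each of the finitely many such sets, the denominator of $T_n$ is $4(n\lambda)^{-1/2}\{1+o_P(1)\}$, and

$$
T_n=C^{-1/2}\sum_cx_cT_c^h+o_P(1).
$$

The signs chosen by the ranking rule are an almost everywhere continuous function of $(T_c^t)_c$, so the continuous mapping theorem applies. Regress $\tilde T_c^h$ on the standardized $\tilde T_c^t$. The slope is $\Delta\sqrt{\lambda(1-\lambda)}/\sqrt{1+(1-\lambda)\Delta}$. The residuals are independent of the signs and have variance $(1+\Delta)/\{1+(1-\lambda)\Delta\}$. This proves (4).

Next, $\sqrt k\,L_k=\sum_{j\le k}|N_j-m_k|$, where $m_k$ is the sample median. Since $m_k\to0$ in probability,

$$
L_k/\sqrt k\overset P\to c_0. \tag{9}
$$

Thus the limit in (4) diverges to $-\infty$ when $\Delta<0$, and it is standard normal when $\Delta=0$. This gives (a), (c) and the statement about $T_n$ in (b).

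Finally, $\delta_X$ is a positive multiple of $C^{-1/2}\sum_cx_c\theta_c$. If $\omega>0$, then $\operatorname{cov}(\theta_c,\tilde T_c^t)>0$. The same regression expresses the limit of this sum as a fixed positive multiple of $L_C$ plus a normal variable of bounded variance. Now (9) completes the proof of (b). ∎

### A.2. Proof of Theorem 2

The term $RB$ cancels from every within-stratum difference, and $n\lambda(\hat v_1+\hat v_0)\overset P\to16(1-R^2)$. Jointly with (8),

$$
T_n^{\rm strat}\overset d\to C^{-1/2}\sum_cx_c\Big\{\Big(\frac{\lambda}{1-R^2}\Big)^{1/2}\theta_c+N_c^h\Big\}.
$$

The $N_c^h$ are independent of the signs, so the limit is standard normal when $\omega=0$. When $\omega>0$, it diverges to $+\infty$ as $C\to\infty$, by the last paragraph of Section A.1. ∎

### A.3. Proof of Theorem 3

Statement (i) contains (ii).

Suppose that (iii) holds. Then $U_\perp$ and the corresponding projection of $V$ are independent standard normal vectors, independent of all remaining components of $(\xi,V)$. By (1), $U^h_\perp$ is standard normal and independent of $\xi^t$. It is therefore independent of the vector $\beta_n\in\mathcal L$ in Lemma 4. It follows that $\beta_n^{\rm T}U^h+(1-|\beta_n|^2)^{1/2}N$ is exactly standard normal. Lemma 4 now gives (i) and the final assertion.

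It remains to show that (ii) implies (iii).

*Step 1: conditional validity.* Let $\nu$ be the law of $\xi$. By (1), $\xi^t$ has an everywhere positive density. Its ratio to the standard normal density is proportional to

$$
\Lambda(t)=\int\exp\Big\{\frac{|t|^2}2-\frac{|t-\sqrt{1-\lambda}\,x|^2}{2\lambda}\Big\}\,\nu(dx).
$$

Given $\xi^t=t$, the law of $\xi$ is $\nu$ reweighted by this integrand, and $\xi^h=(\xi-\sqrt{1-\lambda}\,t)/\sqrt\lambda$. The integrand has Gaussian decay in $x$, locally uniformly in $t$. Hence all conditional moments are finite, and $\Lambda$ may be differentiated under the integral.

For $|b|<1$, let

$$
\rho(b,y)=\operatorname{pr}\big\{|b^{\rm T}y+\sqrt{1-|b|^2}\,N|>z\big\},\qquad \Pi_b(t)=E\{\rho(b,U^h)\mid\xi^t=t\}.
$$

The function $\Pi_b$ is continuous. Suppose that $\Pi_b(t_0)>\alpha$ for some $b=b_{X_g}$ and some $t_0$. Choose an open ball $O$ around $t_0$ on which $\Pi_b>\alpha$. Consider the rule that returns $X_g$ if $\xi_n^t\in O$, and otherwise returns the covariate with $g=0$. By Lemmas 2 and 3, its rejection probability converges to

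$$
\alpha+E[\{\Pi_b(\xi^t)-\alpha\}I(\xi^t\in O)]>\alpha,
$$

which contradicts (ii). By (7), we conclude that $\Pi_{ru}(t)\le\alpha$ for all $t$, all unit vectors $u\in\mathcal L$ and all sufficiently small $r>0$.

*Step 2: a moment inequality.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $y_u=u^{\rm T}y$,

$$
\rho(ru,y)=\Phi\Big(\frac{ry_u-z}{\sqrt{1-r^2}}\Big)+\Phi\Big(\frac{-ry_u-z}{\sqrt{1-r^2}}\Big).
$$

For $r\le1/2$, the third derivative in $r$ is bounded by a constant times $1+|y_u|^3$. Taylor's formula gives

$$
\rho(ru,y)=\alpha+z\varphi(z)r^2(y_u^2-1)+O\{r^3(1+|y_u|^3)\}. \tag{10}
$$

Take conditional expectations, subtract $\alpha$, divide by $r^2$ and let $r\to0$. This yields

$$
E\{(u^{\rm T}U^h)^2\mid\xi^t=t\}\le1\qquad\text{for all }t. \tag{11}
$$

*Step 3: concavity.* The exponent in $\Lambda$ has gradient $\{(1-\lambda)/\lambda\}^{1/2}(x-\sqrt{1-\lambda}\,t)/\sqrt\lambda$ in $t$, and its Hessian is $-\{(1-\lambda)/\lambda\}I_{2J}$. Differentiating twice in the direction $(u,0)\in\mathbb R^{2J}$ gives a version of the second-order Tweedie formula (Efron, 2011):

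$$
\frac{\partial^2_{(u,0)}\Lambda(t)}{\Lambda(t)}=\frac{1-\lambda}{\lambda}\Big[E\{(u^{\rm T}U^h)^2\mid\xi^t=t\}-1\Big].
$$

By (11), $\Lambda$ is concave on every line parallel to $\mathcal L\times\{0\}$. A positive concave function on the whole real line is constant. Hence $U^t_\perp$ is standard normal and independent of the remaining components of $\xi^t$.

*Step 4: deconvolution.* Let $\hat\nu$ be the characteristic function of $\xi$. That of $\xi^t$ is $\hat\nu(\sqrt{1-\lambda}\,y)\exp(-\lambda|y|^2/2)$. Step 3 therefore implies

$$
\hat\nu(y_1+y_2)=\exp(-|y_1|^2/2)\,\hat\nu(y_2)
$$

whenever $y_1\in\mathcal L\times\{0\}$ and $y_2$ is orthogonal to this subspace. This is (iii). ∎

### A.4. Proof of Theorem 4

By (2), we can write

$$
U^h=\Gamma\Xi+v\Xi',\qquad \Xi=-\frac{U^t}{\sqrt{1-\kappa(1-\lambda)}},\qquad v^2=\frac{1-\kappa}{1-\kappa(1-\lambda)}\le1. \tag{12}
$$

Both $\Xi$ and $\Xi'$ are standard normal in $\mathbb R^J$, and $\Xi'$ is independent of $\xi^t$.

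**Part (a).** We construct a rule under which the null holdout data imitate scenario $\mathcal A(h)$ in total variation.

*Step 1: the rule.* Compute $\Xi_n$ from $U_n^t$ as in (12). Let $x\in\{-1,0,1\}^J$ equal $1$ on the $\lfloor J/2\rfloor$ largest coordinates of $\Xi_n$, equal $-1$ on the $\lfloor J/2\rfloor$ smallest, and equal $0$ on any remaining coordinate. Break ties by index. Put

$$
u=x/\sqrt J,\qquad \ell=u^{\rm T}\Xi_n,\qquad r_0=h/h_J,\qquad s_0=r_0\sqrt{1-v^2}.
$$

Draw $N'$, and let $r$ be the point of $[-R,R]$ nearest to $(h+s_0N')/(\Gamma\ell)$. If $\ell=0$, set $r=0$. The rule returns $X_g$ with $g=rx/R$. By (7), its vector is $b=ru$. This vector satisfies $|b|\le R$ and is an almost everywhere continuous function of $(U^t_{n,\perp},N')$.

*Step 2: the holdout table.* A pooled test is a function of the two holdout arm sizes and the sums of $\chi$, $Y$ and $\chi Y$ in each arm, where $\chi=2X-1$. Divide the sums in arm $a$ by $\sqrt{n\lambda\pi_a}$. By (6), their conditional mean under $P_R$ given $\mathcal G_n$ is $(0,0,b^{\rm T}\zeta_a^h)$. Their conditional covariance matrix is $\operatorname{diag}(1,1,1-|b|^2)+o_P(1)$. In particular, the within-stratum covariances $Rg(s)$ of $\chi$ and $Y$ average to zero.

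Given the arm size, the three sums are an invertible affine function of three of the four cell counts of $(\chi,Y)$. Each cell has probability at least $(1-R)/4$ in every stratum. Add independent uniform $(-1/2,1/2)$ variables to these counts and to the arm sizes. This loses no information, since rounding recovers the counts.

Apply Lemma 1 in each arm, and rotate the two $\chi Y$ coordinates as in (5). Up to $o(1)$ in total variation, the test then observes the vector $K_n$ of Lemma 2(b), four independent standard normal variables, and

$$
(M_1,M_2)=(b^{\rm T}U_n^h,\ b^{\rm T}G_n^h)+\sqrt{1-|b|^2}\,(N_1,N_2). \tag{13}
$$

In scenario $\mathcal A(h)$, the scaled $\chi Y$ sums have limiting means $\sqrt{1-\pi}\,h$ and $-\sqrt\pi\,h$. The same description therefore holds with $(M_1,M_2)=(h+N_1,N_2)$.

*Step 3: the limit in $n$.* Use the coupling of Lemma 2(b). We have $K_n=K$ with probability tending to one. The conditional mean and variance in (13) converge in probability, and the variance is at least $1-R^2$. Hence $(K_n,M_1,M_2)$ converges in total variation to its counterpart built from $(\xi^t,\xi^h)$. The corresponding statement holds in scenario $\mathcal A(h)$.

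Under Assumption 3, $K=(e^{\rm T}U^h,e^{\rm T}G^h)$ is independent of $(U^t_\perp,U^h_\perp,G^h_\perp)$. Also, $G\sim N(0,I_J-ee^{\rm T})$, so $G^h_\perp$ is standard normal on $\mathcal L$ and independent of $(U^t,U^h)$. In the limit, therefore, $K$, $M_1$ and $M_2$ are independent, and $M_2$ is standard normal. The two limiting laws can differ only through $M_1$.

*Step 4: the limit in $J$.* By (12), under the null,

$$
M_1\mid(\Xi,N')\ \sim\ N\big(r\Gamma\ell,\ 1-r^2|u|^2(1-v^2)\big).
$$

Here $\ell$ has the law of $L_J$, so $\Gamma\ell/h_J\to1$ in probability by (9). Since $h_J\to\infty$ and $r_0\le R_0<R$, truncation occurs with probability tending to zero, and $r-r_0\to0$ in probability. Both statements are uniform in $h\in[0,R_0h_J]$. Moreover, $|u|\to1$.

When there is no truncation, the conditional mean of $M_1$ is exactly $h+s_0N'$. Its conditional variance is $1-s_0^2+o_P(1)$, where $1-s_0^2\ge1-R_0^2$. Thus the total variation distance between $M_1$ and

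$$
h+s_0N'+\sqrt{1-s_0^2}\,N\ \sim\ N(h,1)
$$

is at most some $\varepsilon_J\to0$, uniformly in $h$. The power of any pooled test consequently exceeds its null rejection probability under this rule by at most $\varepsilon_J+o(1)$. This proves (a).

**Part (b).** By (12), the approximating variable in Lemma 4 is

$$
\Gamma\beta_n^{\rm T}\Xi+\big\{v\beta_n^{\rm T}\Xi'+\sqrt{1-|\beta_n|^2}\,N\big\}.
$$

Given $(\xi^t,\beta_n)$, the term in braces is centered normal with variance at most one. Apply Lemma 4 to a Lipschitz function lying between the indicators of $\{|y|>(1+\varepsilon)h_J\}$ and $\{|y|>(1+\varepsilon/2)h_J\}$. This gives

$$
\limsup_n\operatorname{pr}\{|T_n|>(1+\varepsilon)h_J\}\le\operatorname{pr}\Big\{\sup_X|b_X^{\rm T}\Xi|>(1+\varepsilon/4)c_0\sqrt J\Big\}+\operatorname{pr}(|N|>\varepsilon h_J/4).
$$

By Lemma 5, the right side tends to zero uniformly over null distributions. The power statement follows from $T_n\overset d\to N(h,1)$. ∎

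### A.5. Proof of Theorem 5

By Assumption 4, $n_a^h(s)/(n\lambda)\overset P\to\pi_ap(s)$. Condition on $\mathcal G_n$. By the subsequence principle, it suffices to consider deterministic holdout counts with these limits and a deterministic sequence of admissible covariates.

For each cell of positive probability, the holdout count in $(a,x,s)$ divided by $n\lambda\pi_a\operatorname{pr}(S=s,X=x)$ tends to one in probability. Condition further on the holdout values $X_i$. The outcomes are then independent, with the law of $Y(a)$ given $(S,X)=(s,x)$ in cell $(a,x,s)$. These laws have densities at most $1/\eta$ with respect to the law of $Y(a)$. The squared outcomes are therefore uniformly integrable.

Under $H_0$, all cells have the same treatment effect, so $\hat\tau_1-\hat\tau_0$ has conditional mean zero. Its conditional variance is

$$
\{1+o_P(1)\}\sum_{a,x}\frac{E[\operatorname{var}\{Y(a)\mid S,X\}\mid X=x]}{n\lambda\pi_ap_x}. \tag{14}
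$$

Uniform integrability and the lower bound on the variances give Lindeberg's condition. Uniform integrability also gives the weak law for the first two sample moments in every cell. By the variance decomposition, the expression in the first braces of $n_x\hat v_x$ differs by $o_P(1)$ from the corresponding numerator in (14). The last sum in $n_x\hat v_x$ is $o_P(1)$ under $H_0$. Hence the ratio of $\hat v_1+\hat v_0$ to (14) tends to one, which proves the null limit.

In scenario $\mathcal A(h)$, the outcomes are bounded and the cell treatment effects depend only on $x$. The same argument applies, with conditional mean $2h/\sqrt{n\lambda\pi(1-\pi)}$ and variance asymptotic to $4/\{n\lambda\pi(1-\pi)\}$. ∎

### A.6. Proof of Theorem 6

Under cell-wise splitting,

$$
\xi_n^h=\sqrt\lambda\,\xi_n+O(n^{-1/2}),\qquad \xi_n^t=\sqrt{1-\lambda}\,\xi_n+O(n^{-1/2}).
$$

In (a), $|b_X^{\rm T}U_n^h|\le|U_{n,\perp}^h|=o_P(1)$. Lemma 3 then approximates $T_n$ by a mixture of centered normal laws with variances at most one, which proves the claim.

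In (b), choose $y_0$ in the support of $\sqrt\lambda\,U_\perp$ with $|y_0|>1$, and let $u=y_0/|y_0|$. By (7) and (10), there is a small $r>0$ such that $ru=b_{X_g}$ for some $g$ and $\rho(ru,y_0)>\alpha$. Choose a ball $O\subset\mathcal L$ around $y_0$ on which $\rho(ru,\cdot)>\alpha$ and whose boundary has probability zero under $\sqrt\lambda\,U_\perp$. Return $X_g$ if $\{\lambda/(1-\lambda)\}^{1/2}U^t_{n,\perp}\in O$, and return the covariate with $g=0$ otherwise. By Lemma 3, the limiting rejection probability exceeds $\alpha$.

In (c), representation (8) holds with $U^t=\sqrt{1-\lambda}\,U$ and $U^h=\sqrt\lambda\,U$. The covariance within each pair is now $(1-\kappa)R^2\sqrt{\lambda(1-\lambda)}>0$. The regression argument in Section A.1 and (9) give the claim.

The proof of Theorem 5 uses the split only through the conditional independence of the holdout units and the limits of the holdout counts. Both properties hold here. ∎

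## Appendix B. Additional results

The first lemma is a standard form of the lattice local limit theorem.

**Lemma 1.** *Fix $d$ and $\eta>0$. Consider a sum of $k$ independent vectors in $\mathbb R^d$, each supported on the origin and the $d$ standard basis vectors, with all $d+1$ probabilities at least $\eta$. Add an independent vector that is uniform on $(-1/2,1/2)^d$. The total variation distance between the result and the normal law with the mean and covariance of the sum tends to zero as $k\to\infty$, uniformly over the probabilities.*

*Proof.* Consider any sequence of such arrays. Pass to a subsequence along which the average covariance matrix converges. Its limit is nonsingular. On the period cube centered at zero, the characteristic function of each summand has modulus at most $\exp(-c|y|^2)$, where $c>0$ depends only on $d$ and $\eta$. Fourier inversion, the central limit theorem and dominated convergence show that the density of the centered and scaled smoothed sum converges pointwise to the limiting normal density. Scheffé's lemma completes the proof. ∎

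**Lemma 2.** *Under Assumption 2 and Bernoulli splitting, $(\xi_n^t,\xi_n^h)$ converges in distribution to the pair in (1). Moreover, define $K_n$ and $K$ in either of the following ways.*

*(a) $K_n$ is $\xi_n^t$, computed after adding independent uniform $(-1/2,1/2)$ variables to the $2J$ training counts, and $K=\xi^t$.*

*(b) $K_n$ is $(e^{\rm T}U_n^h,e^{\rm T}G_n^h)$, computed after adding such variables to the two holdout arm sizes, and $K=(e^{\rm T}U^h,e^{\rm T}G^h)$.*

*In each case, there is a coupling under which $(\xi_n^t,\xi_n^h)\to(\xi^t,\xi^h)$ in probability and $\operatorname{pr}(K_n=K)\to1$.*

*Proof.* Given $\xi_n$, the training counts are independent binomial variables with parameters $n_a(s)$ and $1-\lambda$. Thus $\zeta_a^t(s)$ has conditional mean $\sqrt{1-\lambda}\,\zeta_a(s)$ and conditional variance $\lambda+o_P(1)$. In case (a), Lemma 1 and (5) show that the conditional law of $K_n$ is within $o_P(1)$ in total variation of $N(\sqrt{1-\lambda}\,\xi_n,\lambda I_{2J})$. Since $K_n-\xi_n^t=O(n^{-1/2})$ and $\xi_n=\sqrt{1-\lambda}\,\xi_n^t+\sqrt\lambda\,\xi_n^h$, the weak convergence follows.

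In case (a), let $\vartheta_n=\xi_n$. In case (b), let $\vartheta_n$ consist of $\xi_n$ and the standardized holdout counts of strata $2,\dots,J$, and attach the two uniform variables to the holdout counts of stratum 1. In both cases, Lemma 1 shows that the law of $K_n$ given $\vartheta_n$ is within $o_P(1)$ in total variation of $N(M\vartheta_n,\Sigma)$, for a fixed matrix $M$ and a fixed nonsingular $\Sigma$. The law of $K$ given the limit $\vartheta$ is $N(M\vartheta,\Sigma)$.

Use Skorokhod's representation to make $\vartheta_n\to\vartheta$ almost surely, and then couple the two conditional laws maximally. This gives $\operatorname{pr}(K_n=K)\to1$. Finally, $(\xi_n^t,\xi_n^h)$ is determined by $(\vartheta_n,K_n)$ and equals a fixed linear function of it up to $O(n^{-1/2})$. ∎

**Lemma 3.** *Suppose that Assumptions 1 and 2 and $H_0$ hold. Under either splitting scheme, for every regular rule and every bounded Lipschitz function $f$,*

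$$
Ef(T_n)-Ef\big(b_X^{\rm T}U_n^h+\sqrt{1-|b_X|^2}\,N\big)\to0,
$$

*where $X$ is the selected covariate and $N$ is independent of $\mathcal G_n$.*

*Proof.* Condition on $\mathcal G_n$. Because $\xi_n^h$ is tight, it suffices to prove the conditional statement along every deterministic sequence of possible outputs and holdout counts for which $\xi_n^h$ is bounded.

By regularity, $\sigma_X$ is bounded away from zero and $|\psi_a|$ is at most a constant times $1+|Y(a)|$. The weak law for uniformly integrable arrays gives

$$
n_{ax}/(n\lambda\pi_ap_x)\overset P\to1,\qquad \hat\sigma^2_{ax}-\sigma^2_{ax}\overset P\to0.
$$

Each holdout sum $(n\lambda)^{-1/2}\sum_iI(A_i=a,X_i=x)(Y_i-\mu_{ax})$ has bounded variance. Its mean is a linear function of $\xi_n^h$ with bounded coefficients, so the sum is $O_P(1)$. Consequently,

$$
T_n=\frac1{\sigma_X\sqrt{n\lambda}}\sum_{i:H_i=1}\Big\{\frac{A_i\psi_{1,i}}{\pi}-\frac{(1-A_i)\psi_{0,i}}{1-\pi}\Big\}+o_P(1).
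$$

Since $E(\psi_1\mid S)=E(\psi_0\mid S)$, the leading term has mean exactly $b_X^{\rm T}U_n^h$. Its variance is

$$
\sigma_X^{-2}\sum_a\pi_a^{-1}E\{\operatorname{var}(\psi_a\mid S)\}+o(1)=1-|b_X|^2+o(1).
$$

Pass to a subsequence along which the mean and variance converge. If the limiting variance is positive, the square-integrable envelope gives Lindeberg's condition. If it is zero, apply Chebyshev's inequality. ∎

**Lemma 4.** *Under the conditions of Lemma 3 with Bernoulli splitting, there are random vectors $\beta_n$ such that, for every bounded Lipschitz $f$,*

$$
Ef(T_n)-Ef\big(\beta_n^{\rm T}U^h+\sqrt{1-|\beta_n|^2}\,N\big)\to0.
$$

*Each $\beta_n$ takes values among the vectors $b_X$ of the possible outputs and is conditionally independent of $\xi^h$ given $\xi^t$. The variable $N$ is independent of $(\beta_n,\xi^t,\xi^h)$.*

*Proof.* Given $(S^{(n)},A^{(n)},H^{(n)})$, the law of the randomly ordered training records depends only on the training counts. These counts can be recovered from the vector $K_n$ of Lemma 2(a). Hence the conditional law of $b_X$ given $(K_n,\xi_n^h)$ is a probability kernel evaluated at $K_n$. Extend this kernel to all of $\mathbb R^{2J}$ by returning a fixed possible output elsewhere.

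Under the coupling of Lemma 2(a), draw $\beta_n$ from the kernel evaluated at $\xi^t$, and use the same draw for $b_X$ when $K_n=\xi^t$. Then $\operatorname{pr}(b_X=\beta_n)\to1$ and $U_n^h\to U^h$ in probability. The result follows from Lemma 3. ∎

**Lemma 5.** *Let $p(s)=1/J$ and $\Xi\sim N(0,I_J)$. For every $\varepsilon>0$,*

$$
\operatorname{pr}\Big\{\sup_X|b_X^{\rm T}\Xi|>(c_0+\varepsilon)\sqrt J\Big\}\to0\qquad\text{as }J\to\infty,
$$

*uniformly over distributions satisfying $H_0$. The supremum is over all binary covariates with $p_0,p_1,\sigma_X>0$.*

*Proof.* Replacing $X$ by $1-X$ changes the sign of $b_X$, so we may drop the absolute value. Let

$$
m=E\{Y(0)\mid Z\},\qquad f_X=\frac{E(\psi_0\mid Z)}{\sigma_X\sqrt{\pi(1-\pi)}}.
$$

Then $Ef_X^2\le1$ and $b_X(s)=J^{-1/2}E(f_X\mid S=s)$. On each level of $X$, the function $f_X$ is affine in $m$.

For $k>0$ and $w\in\mathbb R^4$, define

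$$
\ell_w(y,m)=\min\{k,\ (y-w_1-w_2m)^2,\ (y-w_3-w_4m)^2\}.
$$

Let $E_s$ denote expectation over $Z$ given $S=s$, with $\Xi$ held fixed. For every $X$,

$$
\Omega:=\inf_w\frac1J\sum_sE_s\ell_w(\Xi_s,m)\le\frac1J\sum_sE_s(\Xi_s-c_0f_X)^2\le\frac{|\Xi|^2}J-\frac{2c_0\,b_X^{\rm T}\Xi}{\sqrt J}+c_0^2. \tag{15}
$$

We now bound $\Omega$ from below. The optimal two-point quantizer of a standard normal variable satisfies $\inf_{y_0,y_1}E\min_j(N-y_j)^2=1-c_0^2$ (Max, 1960). Let

$$
d_k=\inf_{y_0,y_1}E\min\{k,(N-y_0)^2,(N-y_1)^2\}.
$$

Then $d_k\to1-c_0^2$ as $k\to\infty$. To see this, take near-minimizers converging in $[-\infty,\infty]^2$ and apply Fatou's lemma.

Draw $m_s$ from the law of $m$ given $S=s$, independently over $s$ and independently of $\Xi$. Conditioning on $m_s$ shows that $E\ell_w(\Xi_s,m_s)\ge d_k$ for all $w$ and $s$. By Jensen's inequality,

$$
E(d_k-\Omega)_+\le E\sup_w\Big|\frac1J\sum_s\{\ell_w(\Xi_s,m_s)-E\ell_w(\Xi_s,m_s)\}\Big|. \tag{16}
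$$

By continuity, the supremum may be restricted to rational $w$.

Write $\ell_w=\int_0^kI(\ell_w>t)\,dt$. For $0<t<k$, the set $\{\ell_w>t\}$ is the complement of a union of two strips in the plane, and is thus determined by four half-planes. Such sets pick out $O(J^8)$ subsets of any $J$ points. Symmetrization, which requires only independence, and Hoeffding's inequality bound (16) by an absolute constant times $k\sqrt{(\log J)/J}$.

Hence $\Omega\ge d_k-o_P(1)$, uniformly over null distributions. Since $|\Xi|^2/J\to1$ in probability, (15) gives

$$
\sup_X\frac{b_X^{\rm T}\Xi}{\sqrt J}\le\frac{1+c_0^2-d_k}{2c_0}+o_P(1).
$$

The constant on the right tends to $c_0$ as $k\to\infty$. ∎
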